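# An exact transfer of one-step interior-point analysis from linear to semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Primal–dual interior-point algorithms are usually carried from linear programming (LP) to semidefinite programming (SDP) one at a time. We prove a general transfer theorem for feasible methods. The spectra that a Nesterov–Todd step can produce form the positive part of a simplex, which does not depend on the cone. Hence every LP analysis that is expressed in v-space and treats Newton systems one at a time holds, with the same constants, on every symmetric cone of the same rank, provided that right-hand sides are formed in an eigenbasis of the scaled iterate. For SDP, the one-step result extends to the HKM direction under an explicit condition on the right-hand side.

We also give one SDP of each order $n$ that repeats a bad LP step for ever. It follows that the long-step algorithm with fixed parameters has worst-case complexity $\Theta(n\log(1/\varepsilon))$ for both directions, where $\varepsilon$ is the relative duality gap. On the same program, from a central point and for large $n$, the Mehrotra-type algorithm of Liu, Liu and Yang takes $\Theta(\sqrt n\log(1/\varepsilon))$ iterations.

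**Keywords:** semidefinite programming; symmetric cones; interior-point methods; transfer theorem; Mehrotra-type algorithm; polynomial complexity

*AMS Subject Classification:* 90C22; 90C51; 90C60; 15A42

## 1. Introduction

Most primal–dual interior-point algorithms for semidefinite programming (SDP) began as algorithms for linear programming (LP). Alizadeh [2] observed that interior-point proofs can often be translated almost mechanically. Nesterov and Todd [20] and Schmieta and Alizadeh [23] showed that the basic path-following methods work on all symmetric cones. Nevertheless, each new algorithm has needed a second proof. Examples are self-regular methods [21], Darvay's direction [5,26] and the Ai–Zhang method [1,14].

The translation does not always go through. The long-step algorithm [11] reduces the duality gap of an LP by a factor $\varepsilon$ in $O(n\log(1/\varepsilon))$ iterations. This bound survives for the Nesterov–Todd (NT) direction, but the analyses of the HKM direction in [18,19] lose a factor $\sqrt n$.

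Mehrotra's predictor–corrector method [16] gives another example. Salahi *et al.* [22] proved an $O(n\log(1/\varepsilon))$ bound for a safeguarded variant, and Koulaei and Terlaky [13] translated it to SDP. Liu, Liu and Yang [15] found a gap in that translation and recovered the bound by changing the predictor step size. This raises the question of which LP theorems are automatically SDP theorems.

In this paper, we show that this is so for every v-space theorem about a single feasible Newton step. Our results are as follows.

1. We determine all spectra that an NT step can produce on a symmetric cone of rank $n$ (Theorem 3.2). If the right-hand side commutes with the scaled iterate, the new spectrum is *equal* to the vector of complementarity products produced by the same step on some LP with $n$ variables.
2. Every LP guarantee obtained by chaining v-space statements about individual Newton systems therefore holds on all symmetric cones (Theorem 3.3). The proofs of these statements play no role, and the neighbourhood or potential need not be convex or symmetric. Right-hand sides that do not commute with the scaled iterate give no better worst-case step (Corollary 3.4).
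3. HKM steps for SDP have the same property under an explicit condition, which cannot be omitted (Theorem 3.5). This removes the factor $\sqrt n$ mentioned above.
4. On one explicit SDP of order $n$, classical Newton steps with centring parameters bounded away from 1 need $\Omega(n\log(1/\varepsilon))$ iterations from a central point, whatever common step lengths in $[0,1]$ are used (Theorem 3.7). The second-order term of [15] saves a factor of order $\sqrt n$ on this program (Theorem 3.10).

The v-space framework for SDP is due to Sturm and Zhang [24]. Earlier analyses, such as [15,18,24], compare the product of the new iterates with its Hermitian part, which bounds suitable functions of its spectrum. We use instead the arithmetic–geometric mean inequality of Bhatia and Kittaneh [4]. We claim no novelty for that inequality. To our knowledge, the exact reduction to LP that it yields has not been noted, and the HKM inequality in Theorem 3.5 is new. The closest published lower bound we know is the $\Omega(n^{1/3})$ bound of Todd and Ye [25] for long-step LP methods.

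Section 2 defines the class of methods and their lifts to symmetric cones. Section 3 contains the transfer theorems and the complexity bounds. Section 4 states the limits of the results. Standard facts about Jordan algebras are collected in the appendix.

We use the following notation. Products, quotients, roots and inequalities of vectors are componentwise, and a scalar added to a vector is added to each entry. The symbol $\mathcal J$ denotes a Euclidean Jordan algebra [6] of rank $n$, with product $\circ$, unit $I$, quadratic representation $Q_A$ and inner product $\langle A,B\rangle=\mathrm{Tr}(A\circ B)$. Every element has a decomposition $\sum_i a_ic_i$ in a Jordan frame $c_1,\dots,c_n$. The vector $\lambda(A)$ lists the eigenvalues in decreasing order, $\|A\|=\|\lambda(A)\|_2$, and $n_+(A)$ is the number of positive eigenvalues.

For SDP, $\mathcal J$ is the space $\mathcal S^n$ of symmetric matrices, $A\circ B=\frac12(AB+BA)$, $Q_AB=ABA$, and a frame consists of the projectors onto the vectors of an orthonormal basis. For LP, $\mathcal J=\mathbb R^n$.

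## 2. Conic problem and preliminary discussions

Given a subspace $\mathcal L\subseteq\mathcal J$ and $B,C\in\mathcal J$, we consider the pair

$$\text{(P)}\quad\min\langle C,X\rangle\quad\text{s.t. }X\in B+\mathcal L,\ X\succeq0,$$

$$\text{(D)}\quad\min\langle B,S\rangle\quad\text{s.t. }S\in C+\mathcal L^\perp,\ S\succeq0 .$$

A feasible pair is *strictly feasible* if $X,S\succ0$. Its *spectrum* is $\lambda(X,S):=\lambda(Q_{X^{1/2}}S)$, which for matrices lists the eigenvalues of $XS$. The entries add up to the duality gap $\langle X,S\rangle=n\mu$. The wide neighbourhood $\mathcal N_\infty^-(\gamma)$ consists of the strictly feasible pairs with $\lambda(X,S)\ge\gamma\mu$.

Let $W\succ0$ be the NT scaling point, defined by $Q_WS=X$, and put

$$V=Q_{W^{-1/2}}X=Q_{W^{1/2}}S,\qquad\hat{\mathcal L}=Q_{W^{-1/2}}\mathcal L .$$

Scaling preserves spectra (Lemma A.2), so we work with the scaled pair $(V,V)$. The NT step with right-hand side $R$ solves

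$$D_x+D_s=R,\qquad D_x\in\hat{\mathcal L},\quad D_s\in\hat{\mathcal L}^\perp,\tag{1}$$

and leads to $(V+D_x,V+D_s)$. The step length is absorbed into $R$. For example, the *classical step* with length $\alpha$ and centring parameter $\sigma$ has

$$R=\alpha(\sigma\mu V^{-1}-V).\tag{2}$$

At a given $V$, every subspace $\hat{\mathcal L}$ occurs for some program, since we may take $B=C=V$.

In LP we use lower-case letters, so that $v=\sqrt{xs}$. A *v-space method* is an LP algorithm that knows the current $v$ and keeps any memory it likes, such as targets, weights or a barrier parameter. Otherwise it sees the program only through two kinds of request. Each is specified by a right-hand side $r\in\mathbb R^n$ for (1).

- A *probe* returns $m=d_xd_s$.
- A *trial* returns $v_+=\sqrt{(v+d_x)(v+d_s)}$ if the new pair is strictly feasible, and "infeasible" otherwise.

An iteration ends with a move to one of the feasible trial points. A line search is a family of trials, and it costs one solve because (1) is linear.

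**Definition.** An answer to a request $r$ at $v$ is *admissible* if some LP with $n$ variables gives that answer at $v$. A guarantee for a v-space method is *local* if it holds for every run in which all answers are admissible, even if different answers come from different LPs.

Suppose that a statement about one Newton system is true for all LPs and involves only $v$, $r$, the answer and the memory. Then it is local by definition, and so is any bound obtained by chaining such statements. The standard global bounds for feasible path-following, target-following and kernel-function methods are of this form [1,5,10,11,17,21].

The following algorithm runs a v-space method on an arbitrary symmetric cone.

**Algorithm 1** (Lift of a v-space method). *Input a v-space method and a strictly feasible pair $(X,S)$. Set $v=\sqrt{\lambda(X,S)}$.*

**while** *the method has not stopped* **do:**

1. *Compute the NT scaling and a frame with $V=\sum_iv_ic_i$.*
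2. *For each request $r$, solve (1) with $R=\sum_ir_ic_i$.*
   - *Answer a probe by $m_i=\langle D_x\circ D_s,c_i\rangle$.*
   - *Answer a trial by "infeasible" if the new pair is not strictly feasible. Otherwise return the square roots of its spectrum, arranged in the same order as the entries of $v+r/2$.*
3. *Move to the trial pair selected by the method, and set $v:=v_+$.*

**end while**

*Remark 1.* If $r_i=\phi(v_i)$, then $R=\phi(V)$, and the lift is the usual NT version of the method. For a Mehrotra-type method, the lift uses only the diagonal part of the second-order term in the chosen frame. In this it differs from [13,15].

The admissible answers have the following elementary description (compare [17]).

**Lemma 2.1.** *Let $v>0$, $r\in\mathbb R^n$ and $u=v+r/2$.*

*(a) A probe answer $m$ is admissible if and only if $m\le r^2/4$ and $\sum_im_i=0$.*

*(b) A trial answer $v_+>0$ is admissible if and only if $v_+\le u$ and $\|v_+\|^2=\|u\|^2-\|r\|^2/4$.*

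*(c) The answer "infeasible" is admissible if and only if $\min_iu_i\le\|r\|/2$.*

*Proof.* Write $d_x=r/2+e$ and $d_s=r/2-e$. These vectors are orthogonal exactly when $\|e\|=\|r\|/2$. Every such $e$ occurs, with $\hat{\mathcal L}=\mathbb Rd_x$. We have $d_xd_s=r^2/4-e^2$, and the new pair is $(u+e,u-e)$. This pair is strictly feasible exactly when $|e|<u$, and then $v_+^2=u^2-e^2$. The three statements follow. ∎

In particular, if $v^2+vr>\|r\|^2/4$, then $u>\|r\|/2$. In that case every admissible answer to the trial is feasible and satisfies

$$v_+^2\ge v^2+vr-\tfrac14\|r\|^2,\qquad\|v_+\|^2=\|v\|^2+v^{\mathrm T}r.\tag{3}$$

## 3. Complexity analysis

We first describe the outcomes of an NT step and derive the transfer theorem. We then treat the HKM direction, construct the hard program and prove the iteration bounds.

### 3.1 Outcomes of an NT step

For matrices, the next lemma is the inequality of [4]. The proof below covers all symmetric cones.

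**Lemma 3.1.** *If $X,S\succ0$, then $\lambda_j(X,S)\le\lambda_j\big(\tfrac12(X+S)\big)^2$ for $j=1,\dots,n$.*

*Proof.* Let $\tau=\lambda_j(\frac12(X+S))$. Then

$$S-\tau^2X^{-1}=(X+S-2\tau I)-(X^{1/2}-\tau X^{-1/2})^2\preceq X+S-2\tau I .$$

The last element has at most $j-1$ positive eigenvalues. By Lemmas A.1 and A.2, at most $j-1$ entries of $\lambda(X,S)$ exceed $\tau^2$. ∎

**Theorem 3.2.** *Let $V\succ0$, let $R\in\mathcal J$ be arbitrary, and put $U=V+R/2$ and $u=\lambda(U)$. Define the simplex*

$$\Sigma=\Big\{\ell\in\mathbb R^n:\ \ell\le u^2,\ \ \sum_i\ell_i=\|u\|^2-\tfrac14\|R\|^2\Big\}.$$

*(a) Let $\hat{\mathcal L}$ range over all subspaces. If $u>0$, the spectra of the strictly feasible outcomes of (1) are, up to order, exactly the positive points of $\Sigma$. Otherwise no outcome is strictly feasible.*

*(b) All outcomes are strictly feasible if and only if $u_n>\|R\|/2$.*

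*Proof.* Write $D_x=R/2+E$ and $D_s=R/2-E$. As in Lemma 2.1, the possible $E$ are exactly those with $\|E\|=\|R\|/2$. The outcome is $(U+E,U-E)$.

If the outcome is strictly feasible, then $U\succ0$, and its spectrum is at most $u^2$ by Lemma 3.1. The entries add up to

$$\langle U+E,U-E\rangle=\|u\|^2-\tfrac14\|R\|^2,$$

so the spectrum lies in $\Sigma$.

Conversely, let $u>0$ and $0<\ell\in\Sigma$. Write $U=\sum_iu_ic_i'$ and take $E=\sum_i(u_i^2-\ell_i)^{1/2}c_i'$. This element has norm $\|R\|/2$, and it gives a strictly feasible outcome with spectrum $\ell$. This proves (a).

The eigenvalues of any possible $E$ are at most $\|R\|/2$ in absolute value, so $u_n>\|R\|/2$ implies $U\pm E\succ0$. If $u_n\le\|R\|/2$, then $E=\frac12\|R\|c_n'$ gives an outcome that is not strictly feasible. ∎

### 3.2 The transfer theorem

**Theorem 3.3.** *Apply Algorithm 1 to any v-space method and any program over a symmetric cone of rank $n$, from any strictly feasible pair. Then all answers are admissible. Consequently, every local guarantee of the method for LPs with $n$ variables holds for its lift, with the same constants.*

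*Proof.* Consider a request $r$, and put $E=(D_x-D_s)/2$.

For a probe, $D_x\circ D_s=R^2/4-E^2$. Hence $m_i=r_i^2/4-\langle E^2,c_i\rangle\le r_i^2/4$. Also $\sum_im_i=\langle D_x,D_s\rangle=0$, so Lemma 2.1(a) applies.

For a trial, $V$ and $R$ share a frame. The eigenvalues of $U$ are therefore the entries of $v+r/2$, and $\|R\|=\|r\|$. If the outcome is strictly feasible, Theorem 3.2(a) and the ordering prescribed in Algorithm 1 give the conditions of Lemma 2.1(b). Otherwise Theorem 3.2(b) gives the condition of Lemma 2.1(c).

After the move, $v^2$ again lists the spectrum of the current pair, so the argument applies at every iteration. ∎

The transfer also works in the opposite direction. Let $\mathcal T$ be a set of positive vectors that is closed under permutations. Call a right-hand side *$\mathcal T$-safe* at $V$ if, for every subspace, the outcome is strictly feasible and its spectrum lies in $\mathcal T$.

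**Corollary 3.4.** *Let $V=\sum_iv_ic_i\succ0$.*

*(a) The element $\sum_ir_ic_i$ is $\mathcal T$-safe at $V$ if and only if $r$ is $\mathcal T$-safe at $v$ in LP.*

*(b) If some $R\in\mathcal J$ is $\mathcal T$-safe at $V$, then some $r\in\mathbb R^n$ is $\mathcal T$-safe at $v$ in LP.*

*Proof.* The description in Theorem 3.2 depends only on $u$ and $\|R\|$, which gives (a).

For (b), order $v$ decreasingly and use the notation of Theorem 3.2. Safety gives $u_n>\|R\|/2$. Thus all points of $\Sigma$ are positive, and $\Sigma\subseteq\mathcal T$. By Lemma A.1(c),

$$\eta:=\frac{\langle U,V\rangle}{u^{\mathrm T}v}\in(0,1].$$

Take $r=2(\eta u-v)$. On any LP, the new products are at most $\eta^2u^2\le u^2$, and their sum is

$$2\eta\,u^{\mathrm T}v-\|v\|^2=2\langle U,V\rangle-\|V\|^2=\|u\|^2-\tfrac14\|R\|^2 .$$

They therefore form a point of $\Sigma$. Each product is positive and its two factors have the positive sum $2\eta u_i$, so the new pair is strictly feasible. ∎

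*Remark 2.* Lemma 3.1 does not use orthogonality. Let $D_x+D_s=\sum_ir_ic_i$ be any step that stays in the interior of the cone. Applying the lemma in each simple factor of $\mathcal J$ gives vectors $d_x,d_s$ with $d_x+d_s=r$ that reproduce the new spectrum. On each factor, they have the same inner product as $D_x$ and $D_s$. Thus the monotonicity inequality of a complementarity problem passes to $d_x,d_s$, and the Cartesian $P_*(\kappa)$ inequality implies the ordinary $P_*(\kappa)$ inequality for them.

### 3.3 The HKM direction

In this subsection $\mathcal J=\mathcal S^n$. In the scaled variables, the HKM direction [8,12,18] solves

$$D_x+\tfrac12\big(VD_sV^{-1}+V^{-1}D_sV\big)=R,\qquad D_x\in\hat{\mathcal L},\quad D_s\in\hat{\mathcal L}^\perp .\tag{4}$$

The sum of the new iterates is no longer prescribed, so we need a substitute for Lemma 3.1.

**Theorem 3.5.** *Let $V=\mathrm{diag}(v)$ with $v_1\ge\dots\ge v_n>0$, and let $R=\mathrm{diag}(r)$. Put $\lambda=v^2$ and $t=v^2+vr$. Suppose that for some $a\ge0$,*

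$$t_i-t_j\ge a(\lambda_i-\lambda_j)\ \text{ whenever }\lambda_i\ge\lambda_j,\qquad 3t\le(1+4a)\lambda .\tag{5}$$

*Then the outcome of (4), with its spectrum in decreasing order, is an admissible answer to the trial $r$.*

*Proof.* Put $u=v+r/2$, $\Lambda=\mathrm{diag}(\lambda)$, $T=\mathrm{diag}(t)$ and $b=\frac43(1+a)$. By (5), $T+\Lambda\preceq b\Lambda$.

Suppose first that the outcome is strictly feasible. The diagonal of (4) says that $D_x+D_s$ has diagonal $r$. Hence $u>0$, and the new gap is $\|v\|^2+v^{\mathrm T}r=\|u\|^2-\|r\|^2/4$. By Lemma 2.1(b), it remains to show that the $j$th entry of the new spectrum is at most $u_j^2$.

The matrices

$$Y=V^{1/2}(V+D_x)V^{1/2},\qquad Z=V^{-1/2}(V+D_s)V^{-1/2}$$

form a pair with the same spectrum as the outcome, and (4) becomes

$$Y=T+\Lambda-\Lambda\circ Z.\tag{6}$$

If $Zq=\zeta q$ with $q\ne0$, then $0<q^{\mathrm T}Yq\le(b-\zeta)\,q^{\mathrm T}\Lambda q$. Therefore

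$$0\prec Z\prec bI.\tag{7}$$

Fix $j$ and put

$$s=\frac{u_j}{v_j}=\frac{t_j+\lambda_j}{2\lambda_j}\le\frac b2,\qquad N=\Lambda-\lambda_jI,\qquad F=Z-sI .$$

Let $K$ be the diagonal matrix with entries

$$K_{ii}=1-s+\frac{t_i-t_j}{\lambda_i-\lambda_j}.$$

If $\lambda_i=\lambda_j$, then $t_i=t_j$ by (5), and we read the quotient as $a$. Thus

$$K\succeq\big(1+a-\tfrac b2\big)I=\tfrac b4I.\tag{8}$$

We have $u_j^2=\lambda_js^2$, $\ 2s\lambda_j=t_j+\lambda_j$ and $Z+s^2Z^{-1}=FZ^{-1}F+2sI$. Substituting these into (6) and completing a square gives

$$\begin{aligned}Y-u_j^2Z^{-1}&=NK-N\circ F-\lambda_jFZ^{-1}F\\&=\big(K-\tfrac12F\big)NK^{-1}\big(K-\tfrac12F\big)-F\big(\tfrac14NK^{-1}+\lambda_jZ^{-1}\big)F .\end{aligned}$$

Since $N\succeq-\lambda_jI$ and $N,K$ are diagonal, (8) gives $\frac14NK^{-1}\succeq-(\lambda_j/b)I$. By (7), $\lambda_jZ^{-1}\succeq(\lambda_j/b)I$. The subtracted term is therefore positive semidefinite, and

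$$n_+(Y-u_j^2Z^{-1})\le n_+(NK^{-1})\le j-1 .$$

As $YZ$ and $ZY$ have the same eigenvalues, Lemma A.2 gives the required bound.

Now suppose that the outcome is not strictly feasible. Let $\eta_0\in(0,1]$ be the fraction of the step at which the boundary is first reached. For $0\le\eta\le1$, the vector $\eta r$ satisfies (5) with $1-\eta+\eta a$ in place of $a$. For $\eta<\eta_0$, the first part shows that $v+\eta r/2>0$ and that every entry of the spectrum is at least

$$\min_i\big(v_i+\tfrac12\eta r_i\big)^2-\tfrac14\eta^2\|r\|^2 .$$

The smallest entry tends to zero as $\eta\to\eta_0$. Hence, for some $i$,

$$v_i\le\tfrac12\eta_0(\|r\|-r_i)\le\tfrac12(\|r\|-r_i).$$

This says that $u_i\le\|r\|/2$, so Lemma 2.1(c) applies. ∎

For the classical step (2) with $0\le\alpha\le1$, we have $t=(1-\alpha)\lambda+\alpha\sigma\mu$. With $a=1-\alpha$, condition (5) becomes

$$3\alpha\sigma\mu\le(2-\alpha)\lambda_n.\tag{9}$$

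*Remark 3.* Theorem 3.5 is false without a condition on $r$. Take $v=(4,2,1)$ and $r=(0,-1,1)$, so that $u=(4,\frac32,\frac32)$. With matrix units $E_{ij}$, the matrices

$$D_x=\tfrac12R+\sqrt{\tfrac25}\,E_{11}+\tfrac14(E_{23}+E_{32}),\qquad D_s=\tfrac12R-\sqrt{\tfrac25}\,E_{11}-\tfrac15(E_{23}+E_{32})$$

are orthogonal and solve (4) for $\hat{\mathcal L}=\mathbb RD_x$. The new spectrum is $(15.6,\,2.275,\,2.125)$. Two of its entries exceed $9/4$, which cannot happen in LP.

### 3.4 A program that repeats a bad step

A local analysis must allow the second-order error to fall on the same few coordinates at every iteration. We show that this really happens in SDP.

Let $n\ge3$, $p=n-2$ and $\beta=\sqrt{p/2}$, and define

$$X(\xi,z)=\xi I_p\oplus\begin{pmatrix}1&\beta\xi\\\beta\xi&z\end{pmatrix},\qquad S(\xi,z)=\xi I_p\oplus\begin{pmatrix}z&-\beta\xi\\-\beta\xi&1\end{pmatrix}.$$

We consider the program

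$$\min z\quad\text{s.t. }X(\xi,z)\succeq0.\tag{10}$$

It is (P) with $B=X(0,0)$, $C=S(0,0)$ and $\mathcal L=\{X(\xi,z)-B\}$. Since

$$\langle X(\xi,z)-B,\ S(\xi',z')-C\rangle=(p-2\beta^2)\xi\xi'=0,$$

all matrices $S(\xi,z)$ lie in $C+\mathcal L^\perp$. Moreover,

$$X(\xi,z)S(\xi,z)=\xi^2I_p\oplus wI_2,\qquad w:=z-\tfrac p2\xi^2.\tag{11}$$

The pair $(X(\xi,z),S(\xi,z))$ is strictly feasible exactly when $\xi>0$ and $w>0$. The pairs with $w=\xi^2$ form the central path.

**Lemma 3.6.** *At a strictly feasible pair $(X(\xi,z),S(\xi,z))$, let $R=r_1I_p\oplus r_nI_2$. Then the NT and HKM steps coincide and satisfy*

$$D_x\circ D_s=\tfrac14r_1^2I_p\oplus\big(-\tfrac p8r_1^2\big)I_2 .$$

*They lead to the pair of the same form with*

$$\xi_+=\xi+\tfrac12r_1,\qquad w_+=w+\sqrt w\,r_n-\tfrac p8r_1^2.\tag{12}$$

*Proof.* Change $(\xi,z)$ by $\Delta\xi=r_1/2$ and $\Delta z=p\xi\Delta\xi+\sqrt w\,r_n$. Let $\Delta X\in\mathcal L$ and $\Delta S\in\mathcal L^\perp$ be the resulting changes. Comparing first- and second-order terms in (11) gives

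$$X\Delta S+\Delta XS=\xi r_1I_p\oplus\sqrt w\,r_nI_2,\qquad\Delta X\Delta S=\tfrac14r_1^2I_p\oplus\big(-\tfrac p8r_1^2\big)I_2 .$$

The matrix $W$ is block diagonal, and $V=\xi I_p\oplus\sqrt wI_2$ commutes with all matrices of this block structure. After scaling, the first identity is therefore both (1) and (4). The second identity gives $D_x\circ D_s$, and (12) follows from (11). ∎

Thus the first $p$ coordinates receive the largest product that Lemma 2.1(a) allows. The last two absorb the whole compensating error, however small $\mu$ is.

*Remark 4.* LP theorems that are not local can fail for SDP. On a fixed LP, the maximal affine scaling step from the central path tends to 1 as $\mu\to0$. On (10), which has no strictly complementary solution, it never exceeds $\sqrt{8/p}$.

**Theorem 3.7.** *Start at a central point of (10). Take $k$ classical steps, in the NT or HKM direction, with lengths $\alpha_j\in[0,1]$ and centring parameters $0\le\sigma_j\le\sigma<1$. Suppose that the iterates are strictly feasible and that $\log(\mu_0/\mu_k)\ge1$. Then*

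$$k\ge\Big(\frac{(1-\sigma)(n-2)}8-1\Big)\log\frac{\mu_0}{\mu_k}.$$

*Proof.* By Lemma 3.6, all iterates have the form $(X(\xi_j,z_j),S(\xi_j,z_j))$. Put $q_j=w_j/\mu_j$ and $\delta_j=\alpha_j(1-\sigma_j)$. Then $q_0=1$ and $\mu_{j+1}=(1-\delta_j)\mu_j$, so $\delta_j<1$.

Suppose that $q_j\le1$. Since $p\xi_j^2+2w_j=n\mu_j$, we have $\xi_j^2\ge\mu_j$. Hence

$$|r_1|=\alpha_j\Big(\xi_j-\frac{\sigma_j\mu_j}{\xi_j}\Big)\ge\delta_j\sqrt{\mu_j},$$

and (12) gives

$$q_{j+1}\le\frac{(1-\alpha_j)q_j+\alpha_j\sigma_j}{1-\delta_j}-\frac{p\,\delta_j^2}{8(1-\delta_j)}.\tag{13}$$

The first fraction is a convex combination of $q_j$ and 1. By induction, $q_j\le1$ and (13) hold for all $j$.

Let $h_j=\delta_j/(1-\delta_j)$ and $h=\sum_{j<k}h_j$. Since $\mu_j/\mu_{j+1}=1+h_j$, we have $h\ge\log(\mu_0/\mu_k)\ge1$. Using $\alpha_j\sigma_j\le\delta_j\sigma/(1-\sigma)$ in (13), we obtain

$$q_{j+1}\le q_j+\frac{\sigma h_j}{1-\sigma}-\frac p8\cdot\frac{h_j^2}{1+h_j}.$$

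We sum over $j$ and use $q_k>0$ and the Cauchy–Schwarz inequality:

$$\frac p8\cdot\frac{h^2}{k+h}\le\frac p8\sum_{j<k}\frac{h_j^2}{1+h_j}\le1+\frac{\sigma h}{1-\sigma}\le\frac h{1-\sigma}.$$

Thus $k\ge\big(p(1-\sigma)/8-1\big)h$. This proves the claim when the coefficient is positive, and otherwise the claim is trivial. ∎

These steps solve the *unsymmetrized* Newton equation, as the proof of Lemma 3.6 shows. Theorem 3.7 therefore holds for every symmetrization in the family of [19] whose Newton systems are uniquely solvable along the run.

### 3.5 Polynomial complexity

The long-step algorithm fixes $\gamma,\sigma\in(0,1)$. It takes the classical step with the largest $\alpha\le1$ for which the whole segment stays in $\mathcal N_\infty^-(\gamma)$.

**Theorem 3.8.** *Let $n\ge3$ and $\log(1/\varepsilon)\ge1$. On every SDP of order $n$, from any point of $\mathcal N_\infty^-(\gamma)$, the long-step algorithm with the NT or HKM direction reduces the gap by a factor $\varepsilon$ within*

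$$\Big\lceil\frac{n\log(1/\varepsilon)}{\sigma(1-\sigma)\gamma(1-\gamma)}\Big\rceil$$

*iterations. From a central point of (10), it needs at least $\big((1-\sigma)(n-2)/8-1\big)\log(1/\varepsilon)$ iterations.*

*Proof.* The lower bound is Theorem 3.7. For the upper bound, let $r=\sigma\mu/v-v$ and $0\le\alpha\le\sigma\gamma(1-\gamma)/n$. Then (9) holds. By Theorems 3.3 and 3.5, the trial $\alpha r$ has an admissible answer for both directions.

The rest is the LP calculation. We have

$$\|r\|^2\le(\sigma^2/\gamma-2\sigma+1)\,n\mu\le n\mu/\gamma .$$

With $\mu_+=(1-\alpha+\alpha\sigma)\mu$, this gives

$$v^2+\alpha vr-\tfrac14\alpha^2\|r\|^2\ge\gamma\mu_++\alpha\mu\Big(\sigma(1-\gamma)-\frac{\alpha n}{4\gamma}\Big)\ge\gamma\mu_+>0 .$$

By (3), the trial pair lies in $\mathcal N_\infty^-(\gamma)$. Each iteration therefore multiplies $\mu$ by at most $1-\sigma(1-\sigma)\gamma(1-\gamma)/n$. ∎

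We finally turn to the Mehrotra-type algorithm of [22], with the parameters used in [15]. Fix $\gamma\in(0,\frac12)$. As a v-space method, one iteration is as follows.

1. Probe $-v$ to obtain $m$. Let $\alpha_{\mathrm a}$ be the largest $\alpha\in[0,1]$ with $(1-\alpha)v^2+\alpha^2m\ge0$.
2. Set $\sigma=(1-\alpha_{\mathrm a})^3$ and $r=(\sigma\mu-v^2-\alpha_{\mathrm a}m)/v$. Find the maximal step $\alpha_c\le1$ along $r$ that stays in $\mathcal N_\infty^-(\gamma)$.
3. If $\alpha_{\mathrm a}<0.1$ or $\alpha_c<3\gamma/(5n)$, repeat step 2 with the safeguard value $\sigma=\gamma/(1-\gamma)$. Take the step $\alpha_cr$.

**Corollary 3.9.** *On every symmetric cone of rank $n$, from any point of $\mathcal N_\infty^-(\gamma)$, the lift of this method reduces the gap by a factor $\varepsilon\le\frac12$ in $O(n\log(1/\varepsilon))$ iterations. The constant depends only on $\gamma$.*

*Proof.* By Theorem 3.3, it suffices to check that the argument of [15,22] is local.

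For an admissible $m$, the positive and negative parts each add up to at most $n\mu/4$. Together with $m\le v^2/4$ and $-\alpha_{\mathrm a}^2m\le v^2$, this gives $\|\alpha_{\mathrm a}m/v\|^2\le\frac5{16}n\mu$. For the safeguard value of $\sigma$ we also have $\|\sigma\mu/v-v\|^2\le n\mu$. Hence $\|r\|^2\le\frac52n\mu$.

For $0\le\alpha\le3\gamma/(5n)$ and $\mu_+=(1-\alpha+\alpha\sigma)\mu$, it follows that

$$v^2+\alpha vr-\tfrac14\alpha^2\|r\|^2\ge\gamma\mu_++\tfrac34\alpha\gamma\mu-\tfrac58\alpha^2n\mu\ge\gamma\mu_+ .$$

By (3), the safeguard step has length at least $3\gamma/(5n)$. So every iteration has $\alpha_c\ge3\gamma/(5n)$ and $\sigma\le\max\{0.9^3,\gamma/(1-\gamma)\}<1$. ∎

This bound has the same order as the bound without a corrector. On (10), however, the corrector changes the order.

**Theorem 3.10.** *Fix $\gamma\in(0,\frac12)$ and let $n$ be sufficiently large. Run Algorithm 1 of Liu, Liu and Yang [15] on (10) from a central point. Every iteration after the first multiplies the gap by the same factor*

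$$1-(1+o(1))\,\frac{1-\gamma}{1-2\gamma}\sqrt{\frac{8\gamma}n}\qquad(n\to\infty).$$

*For $\log(1/\varepsilon)\ge1$, it takes $\Theta(\sqrt n\log(1/\varepsilon))$ iterations to reduce the gap by a factor $\varepsilon$. If its second-order term is deleted, it takes $\Theta(n\log(1/\varepsilon))$ iterations.*

*Proof.* The algorithm of [15] uses the full predictor product $M=D_x\circ D_s$. It defines $\alpha_{\mathrm a}$ by $(1-\alpha)V^2+\alpha^2M\succeq0$, and the corrector by $V\circ R=\sigma\mu I-V^2-\alpha_{\mathrm a}M$. By Lemma 3.6, all these matrices are scalar on each block, so the algorithm reduces to steps 1–3 above.

The recursion is homogeneous in $(\xi^2,w)$, so we may take $\mu=1$. Suppose that $\gamma\le w\le1$. Then $\xi^2=(n-2w)/p=1+O(1/n)$. The predictor step satisfies $(1-\alpha_{\mathrm a})w=\alpha_{\mathrm a}^2p\xi^2/8$, so

$$\alpha_{\mathrm a}=(1+o(1))\sqrt{8w/n}<0.1 .$$

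Thus $\sigma=\gamma/(1-\gamma)$, and the first entry of the corrector is

$$r_1=\frac{\sigma-\xi^2-\alpha_{\mathrm a}\xi^2/4}{\xi}=-(1-\sigma)+o(1).$$

By (12), a step of length $\alpha$ gives

$$w_+-\gamma\mu_+=(1-\alpha)(w-\gamma)+\alpha\big(\gamma+\tfrac p8\alpha_{\mathrm a}\xi^2\big)-\tfrac p8\alpha^2r_1^2 .$$

This concave quadratic has exactly one positive root, which is $O(n^{-1/2})$. Up to that root, $\xi_+=1+o(1)$, so the first block imposes no restriction. Hence $\alpha_c$ is this root, and the next iterate has $w_+=\gamma\mu_+$.

All iterations after the first therefore start with $w/\mu=\gamma$ and have the same step length

$$\alpha_c=\frac{8\gamma/p+\alpha_{\mathrm a}\xi^2}{r_1^2}=(1+o(1))\frac{\sqrt{8\gamma/n}}{(1-\sigma)^2}.$$

The gap is multiplied by $1-\alpha_c(1-\sigma)$, which is the stated factor.

If the second-order term is deleted, (13) shows that $w/\mu\le1$ throughout. Hence $\alpha_{\mathrm a}<0.1$ at every iteration. The method is then the long-step algorithm with $\sigma=\gamma/(1-\gamma)$, and Theorem 3.8 applies. ∎

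## 4. Conclusions

For feasible NT methods, the passage from LP to symmetric cones needs no new proof when the analysis is local and the right-hand sides are formed in a frame of the scaled iterate. For SDP, the same is true of HKM steps that satisfy (5). The resulting bound for the long-step algorithm has the right order, as one SDP of each order shows for all accuracies at once.

The transfer theorem does not cover arguments that relate the solutions of different Newton systems. These include superlinear convergence proofs and analyses that rely on cancellation between two solves, as higher-order and arc-search methods do (see [27] for a recent SDP method of this kind). Correctors that keep the off-diagonal part of the second-order term are described by Theorem 3.2, but they are not lifts in our sense. Infeasible-start methods need a separate estimate of $\langle D_x,D_s\rangle$. We have also not determined the worst-case complexity of the algorithm of [15], since Theorem 3.10 concerns the program (10) only.

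## References

[1] W. Ai and S. Zhang, *An $O(\sqrt nL)$ iteration primal–dual path-following method, based on wide neighborhoods and large updates, for monotone LCP*, SIAM J. Optim. 16 (2005), pp. 400–417.

[2] F. Alizadeh, *Interior point methods in semidefinite programming with applications to combinatorial optimization*, SIAM J. Optim. 5 (1995), pp. 13–51.

[3] M. Baes, *Convexity and differentiability properties of spectral functions and spectral mappings on Euclidean Jordan algebras*, Linear Algebra Appl. 422 (2007), pp. 664–700.

[4] R. Bhatia and F. Kittaneh, *On the singular values of a product of operators*, SIAM J. Matrix Anal. Appl. 11 (1990), pp. 272–277.

[5] Zs. Darvay, *New interior point algorithms in linear programming*, Adv. Model. Optim. 5 (2003), pp. 51–92.

[6] J. Faraut and A. Korányi, *Analysis on Symmetric Cones*, Oxford University Press, Oxford, 1994.

[7] M.S. Gowda, J. Tao, and M. Moldovan, *Some inertia theorems in Euclidean Jordan algebras*, Linear Algebra Appl. 430 (2009), pp. 1992–2011.

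[8] C. Helmberg, F. Rendl, R.J. Vanderbei, and H. Wolkowicz, *An interior-point method for semidefinite programming*, SIAM J. Optim. 6 (1996), pp. 342–361.

[9] U. Hirzebruch, *Der Min-Max-Satz von E. Fischer für formal-reelle Jordan-Algebren*, Math. Ann. 186 (1970), pp. 65–69.

[10] B. Jansen, C. Roos, T. Terlaky, and J.-Ph. Vial, *Primal–dual target-following algorithms for linear programming*, Ann. Oper. Res. 62 (1996), pp. 197–231.

[11] M. Kojima, S. Mizuno, and A. Yoshise, *A primal–dual interior point algorithm for linear programming*, in *Progress in Mathematical Programming*, N. Megiddo, ed., Springer, New York, 1989, pp. 29–47.

[12] M. Kojima, S. Shindoh, and S. Hara, *Interior-point methods for the monotone semidefinite linear complementarity problem in symmetric matrices*, SIAM J. Optim. 7 (1997), pp. 86–125.

[13] M.H. Koulaei and T. Terlaky, *On the complexity analysis of a Mehrotra-type primal–dual feasible algorithm for semidefinite optimization*, Optim. Methods Softw. 25 (2010), pp. 467–485.

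[14] Y. Li and T. Terlaky, *A new class of large neighborhood path-following interior point algorithms for semidefinite optimization with $O(\sqrt n\log(\mathrm{Tr}(X^0S^0)/\varepsilon))$ iteration complexity*, SIAM J. Optim. 20 (2010), pp. 2853–2875.

[15] H. Liu, C. Liu, and X. Yang, *New complexity analysis of a Mehrotra-type predictor–corrector algorithm for semidefinite programming*, Optim. Methods Softw. 28 (2013), pp. 1179–1194.

[16] S. Mehrotra, *On the implementation of a primal–dual interior point method*, SIAM J. Optim. 2 (1992), pp. 575–601.

[17] S. Mizuno, M.J. Todd, and Y. Ye, *On adaptive-step primal–dual interior-point algorithms for linear programming*, Math. Oper. Res. 18 (1993), pp. 964–981.

[18] R.D.C. Monteiro, *Primal–dual path-following algorithms for semidefinite programming*, SIAM J. Optim. 7 (1997), pp. 663–678.

[19] R.D.C. Monteiro and Y. Zhang, *A unified analysis for a class of long-step primal–dual path-following interior-point algorithms for semidefinite programming*, Math. Program. 81 (1998), pp. 281–299.

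[20] Y. Nesterov and M.J. Todd, *Primal–dual interior-point methods for self-scaled cones*, SIAM J. Optim. 8 (1998), pp. 324–364.

[21] J. Peng, C. Roos, and T. Terlaky, *Self-regular functions and new search directions for linear and semidefinite optimization*, Math. Program. 93 (2002), pp. 129–171.

[22] M. Salahi, J. Peng, and T. Terlaky, *On Mehrotra-type predictor–corrector algorithms*, SIAM J. Optim. 18 (2007), pp. 1377–1397.

[23] S.H. Schmieta and F. Alizadeh, *Extension of primal–dual interior point algorithms to symmetric cones*, Math. Program. 96 (2003), pp. 409–438.

[24] J.F. Sturm and S. Zhang, *Symmetric primal–dual path-following algorithms for semidefinite programming*, Appl. Numer. Math. 29 (1999), pp. 301–315.

[25] M.J. Todd and Y. Ye, *A lower bound on the number of iterations of long-step primal–dual linear programming algorithms*, Ann. Oper. Res. 62 (1996), pp. 233–252.

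[26] G.Q. Wang and Y.Q. Bai, *A new primal–dual path-following interior-point algorithm for semidefinite optimization*, J. Math. Anal. Appl. 353 (2009), pp. 339–349.

[27] M. Yamashita and Y. Yang, *A one-factorization predictor–corrector long-step arc-search method and a curvature-amplified variant for semidefinite programming with a homogeneous self-dual embedding*, preprint (2026), arXiv:2609.34275.

## Appendix 1

The following facts are standard. For simple algebras, (a) follows from the min–max theorem [9], (b) is Sylvester's law of inertia [7], and (c) is the trace inequality in [3]. They extend to direct sums by treating each factor separately.

**Lemma A.1.** *Let $A,B\in\mathcal J$.*

*(a) If $A\preceq B$, then $n_+(A)\le n_+(B)$.*

*(b) If $A\succ0$, then $n_+(Q_AB)=n_+(B)$.*

*(c) $\langle A,B\rangle\le\lambda(A)^{\mathrm T}\lambda(B)$.*

**Lemma A.2.** *Let $X,S\succ0$. Exactly $n_+(S-\tau X^{-1})$ entries of $\lambda(X,S)$ exceed $\tau$. Moreover, $\lambda(Q_AX,Q_{A^{-1}}S)=\lambda(X,S)$ for every $A\succ0$.*

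*Proof.* The first statement follows from Lemma A.1(b) and the identity

$$Q_{X^{1/2}}(S-\tau X^{-1})=Q_{X^{1/2}}S-\tau I .$$

Since $(Q_AX)^{-1}=Q_{A^{-1}}X^{-1}$, scaling replaces $S-\tau X^{-1}$ by $Q_{A^{-1}}(S-\tau X^{-1})$. By Lemma A.1(b), this leaves the count unchanged for every $\tau$, which proves the second statement. ∎
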